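\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[square,comma,numbers,sort]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Ht}{\mathcal H_\tau}
\newcommand{\Ex}{\mathcal E}
\newcommand{\E}{\mathrm E}
\newcommand{\he}{\widehat\varepsilon}
\newcommand{\hP}{\widehat P}
\newcommand{\nm}{n_{\min}}
\newcommand{\ferm}{f_{\mathrm{ERM}}}
\DeclareMathOperator{\sign}{sign}

\title{One Exponential Moment Suffices: A Short and Self-Contained Proof of the Excess Risk Rate for Semi-Supervised Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In semi-supervised anomaly detection (AD), a classifier can be trained on three samples: normal data, known anomalies and synthetic anomalies.
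Lau et al.\ bounded the excess risk of a ReLU network trained in this way, through a long error decomposition that imports several earlier results.
We give a \textbf{short proof from first principles}.
One pointwise inequality, inserted into one exponential moment, controls the approximation error and both estimation errors for all three samples together.
We also prove the two facts about networks that are needed, including the approximation theorem, for which a bounded number of approximate multiplications suffices.
The deepest tools used are Markov's inequality and Taylor's theorem.
The resulting bound is slightly stronger than the one previously derived, since it does not depend on the largest sample size.
\end{abstract}

\section{Introduction}

Anomaly detection (AD) asks which observations are unlike normal data.
When a few labeled anomalies are available, Lau et al.~\cite{lau} propose to pool them with uniformly drawn synthetic anomalies and to train a ReLU network with the hinge loss.
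Their main theorem \cite[Theorem 2]{lau} bounds the excess risk by a multiple of
\[
\big((\log \nm)^4/\nm\big)^{\frac{\alpha(q+1)}{d+\alpha(q+2)}},
\]
where $\nm$ is the smallest of the three sample sizes, $d$ the dimension, $\alpha$ the smoothness and $q$ the noise exponent.
The proof treats three error terms and three samples separately, and it rests on further results from \cite{zhou,sh}.
How much of this work does the theorem need?

We show that \textbf{one exponential moment, taken at one scale, replaces the whole error decomposition}.
The hypothesis space contains a function $g_0$ that equals the Bayes classifier outside a thin band where the regression function is small.
We compare every hypothesis directly with $g_0$.
Outside the band, the mean of the loss difference pays for its second moment.
Inside the band, both contributions are at most a constant times the width of the band.
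Our contributions are as follows.
\begin{itemize}
\item We prove an oracle inequality for weighted, non-identically distributed data in a few lines (Proposition~\ref{prop:oracle}). It uses no variance lemma, Bernstein inequality, ratio inequality, peeling or chaining.
\item We replace the imported approximation theorem by a short constant-depth construction (Proposition~\ref{prop:approx}), so that no part of the proof is left to a citation.
\item We obtain the theorem of \cite{lau} with the same estimator, architecture and rate (Theorem~\ref{thm:main}). The bound derived in the appendix of \cite{lau} has an extra factor $\log\max\{n,n^-,n'\}$, which we remove.
\end{itemize}
The complete proof is in Appendices~\ref{app:props} and~\ref{app:main}.

\section{Related Works}

\paragraph{Rates for the Hinge Loss}
The only earlier proof of the theorem that we know is that of \cite{lau}, which extends the two-sample analysis of Zhou et al.~\cite{zhou}.
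For i.i.d.\ data, Kim, Ohn and Kim~\cite{kim} obtained the same exponent from a large deviation inequality under bracketing entropy; see also \cite{zsz}.
Oracle inequalities for weighted samples have recently been proved by localization and peeling \cite{chenfeng,brock}.
We borrow several ideas from this literature.
The comparator $g_0$, a steep ramp applied to an approximation of the regression function, is the one used in \cite{kim,zhou,lau}.
Splitting the domain by the size of the regression function is the usual way to apply the noise condition \cite{tsybakov}.
Lecu\'e~\cite{lecue} exploits the linearity of the hinge loss on $[-1,1]$, and \eqref{eq:calib} below is the easy case of Zhang's comparison inequality \cite{zhang}.

\paragraph{Exponential Moments}
Deriving fast rates from an exponential moment and a union bound is an established method.
The closest formulation is the $v$-central condition of van Erven et al.~\cite{vanerven}, who show that it is equivalent to a Bernstein-type variance condition for bounded losses; see also \cite{gm}.
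Our step is to bound the moment directly against $g_0$ by the pointwise inequality \eqref{eq:point}.
This bypasses the variance condition and absorbs the approximation error in the same line.

\paragraph{Network Approximation}
The architecture in \cite{lau} comes from Schmidt-Hieber~\cite[Theorem 5]{sh}, and our covering argument is the standard rounding argument found in the same paper.
The sawtooth approximation of a product is due to Yarotsky~\cite{yar17}.
Wide, shallow versions of it appear in \cite{pv,lu}, and \cite{lu} computes the Taylor coefficients before multiplying by monomials.
Our partition of unity consists of the spike functions of \cite{yar18}, which are combined with Taylor polynomials in \cite{yz}.
Sharper results are known for fully connected networks \cite{nagler}.
We claim no new approximation rate, only a short route to the statement needed here.

\section{Formulating the Learning Problem}

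\subsection{Background: Three Samples as One Weighted Sample}

Let $\X=[0,1]^d$ with uniform distribution $\mu$.
Normal data have law $Q$ and known anomalies have law $V$, both with densities with respect to $\mu$.
For $s,\tilde s\in(0,1)$, the target distribution on $\X\times\{-1,1\}$ is
\[
P=s\,Q\otimes\delta_{1}+(1-s)\big(\tilde sV+(1-\tilde s)\mu\big)\otimes\delta_{-1}.
\]
Write $P_X$ for its marginal, $f_P(x)=\E[Y\mid X=x]$ for the regression function, $f_c=\sign f_P$ for the Bayes classifier (with $\sign 0=1$), and $R(f)=P(\sign f(X)\ne Y)$.
The Tsybakov noise condition with exponent $q\in[0,\infty)$ and constant $c_0>0$ is
\begin{equation}\label{eq:noise}
P_X(|f_P|\le t)\le c_0t^q\qquad\text{for all }t>0 .
\end{equation}
Put $k=\lceil\alpha\rceil$.
A function is \emph{$\alpha$-H\"older with radius $r$} if its partial derivatives of order less than $k$ are bounded by $r$, and those of order $k-1$ are H\"older continuous with exponent $\alpha-k+1$ and constant $r$.

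The training points are independent.
There are $n$ from $Q$ with label $1$, $n^-$ from $V$ with label $-1$, and $n'$ from $\mu$ with label $-1$.
List them all as $(X_i,Y_i)$, and let $P_i$ be the law of the $i$-th point.
Give it the weight $\omega_i=s/n$, $(1-s)\tilde s/n^-$ or $(1-s)(1-\tilde s)/n'$, according to its sample.
The empirical hinge risk of \cite{lau} is then
\[
\he(g)=\sum_i\omega_i\max\{0,1-Y_ig(X_i)\}.
\]
With $\nm=\min\{n,n^-,n'\}$, \textbf{all we use about the data is independence and}
\begin{equation}\label{eq:weights}
\sum_i\omega_iP_i=P,\qquad 0\le\omega_i\le 1/\nm .
\end{equation}

For measurable $g:\X\to[-1,1]$, define $\Ex(g)=\E_P[f_P(f_c-g)]=\E_P[\,|f_P|\,|f_c-g|\,]$.
Predicting $-f_c(x)$ at $x$ raises the conditional error probability by $|f_P(x)|$, and $\sign g\neq f_c$ forces $|f_c-g|\ge1$.
Hence
\begin{equation}\label{eq:calib}
R(\sign g)-R(f_c)=\E_P\big[|f_P|\,\mathbf 1\{\sign g\ne f_c\}\big]\le\Ex(g).
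\end{equation}

\begin{definition}\label{def:H}
Let $\sigma(u)=\max\{0,u\}$.
The class $\F(L,w,v)$ consists of the networks
\[
f(x)=a\cdot\sigma\big(W^{(L)}\cdots\sigma(W^{(1)}x+b^{(1)})\cdots+b^{(L)}\big)
\]
with at most $w$ units per hidden layer, at most $v$ nonzero entries in total in the $W^{(i)}$ and $b^{(i)}$, and all parameters in $[-1,1]$.
Let $\sigma_\tau(u)=\max\{-1,\min\{1,u/\tau\}\}$.
Following \cite{lau}, set
\begin{gather*}
N=\Big\lceil\big(\nm/(\log\nm)^4\big)^{\frac d{d+\alpha(q+2)}}\Big\rceil,\qquad \tau=N^{-\alpha/d},\qquad m=\lceil(1+\alpha/d)\log_2N\rceil,\\
L^*=8+(m+5)\big(1+\lceil\log_2\max\{d,\alpha\}\rceil\big),\\
w^*=6(d+\lceil\alpha\rceil)N,\qquad v^*=141(d+\alpha+1)^{3+d}N(m+6).
\end{gather*}
The hypothesis space is $\Ht=\{\sigma_\tau\circ f:f\in\F(L^*,w^*,v^*)\}$, and $\ferm$ is any minimizer of $\he$ over $\Ht$.
\end{definition}

\begin{remark}\label{rem:reading}
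This is the class analyzed in \cite{lau}, with the value of $m$ chosen in their proof.
Their printed definition differs in two ways.
It writes ``span'' before the set, although their proof needs hypotheses with values in $[-1,1]$.
It also omits $a$ from the bound on the parameters, although their appendix describes all parameters as bounded by $1$.
Appendix~\ref{app:readings} settles both literal readings.
The bound fails for some minimizers over the linear span, so ``span'' cannot be taken literally.
It remains true when $a$ is unbounded.
\end{remark}

\subsection{Two Sources of Length in the Existing Proof}

\textbf{The first is that both estimation errors are measured against the Bayes classifier.}
Since $f_c$ need not lie in $\Ht$, one must control the fluctuations of $\ferm$ and of a comparator separately, and then the risk of the comparator.
In \cite{lau}, each of the two fluctuations takes three applications of Bernstein's inequality and a variance bound from \cite{zhou}.
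That bound has the fractional exponent $q/(q+1)$, which in turn calls for a uniform ratio inequality and for Young's inequality.

\textbf{The second is that the approximating network multiplies at every grid point.}
The construction imported from \cite{sh} localizes with products of univariate hat functions.
It therefore uses on the order of $N$ approximate multiplications, each of depth of order $\log N$, whose errors and sizes must be tracked.

\section{Our Proposed Proof: One Comparator and One Scale}

\subsection{Shortening Part 1: A Single Exponential Moment}

An \emph{$\eta$-net} of a class of functions is a subset such that every member of the class is within $\eta$ of the subset, in the supremum norm unless stated otherwise.
The three propositions of this section are proven in Appendix~\ref{app:props}.

\begin{proposition}[Oracle Inequality]\label{prop:oracle}
Let $\mathcal G$ be a class of measurable functions $\X\to[-1,1]$ with an $\eta$-net of size $M$.
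Let $t\in(0,1]$, and suppose that $g_0\in\mathcal G$ equals $f_c$ outside the band $B=\{|f_P|\le t\}$.
For $0<\delta<1$, with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies
\begin{equation}\label{eq:oracle}
\Ex(g)\le 2\big(\he(g)-\he(g_0)\big)+8tP_X(B)+\frac{8\log(M/\delta)}{\nm t}+3\eta .
\end{equation}
\end{proposition}

The proposition does not assume the noise condition, which we will use once, to bound $P_X(B)$.
The size of the net comes from rounding the parameters.

\begin{proposition}[Covering]\label{prop:net}
Let $L\ge1$ and $w\ge d$ be integers, $v>0$ and $\tau,\eta\in(0,1]$.
The class $\{\sigma_\tau\circ f:f\in\F(L,w,v)\}$ has an $\eta$-net of size $M$ with
\[
\log M\le(v+w)\log\frac{3(L+1)^2(w+1)^{L+3}}{\tau\eta}.
\]
\end{proposition}

\subsection{Shortening Part 2: A Bounded Number of Multiplications}

We average local Taylor polynomials with a partition of unity that a ReLU network computes \emph{exactly}, and we collect the result by monomials.
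The number of products left to approximate then does not depend on $N$.
Each product may therefore use a constant share of the parameters, and constant depth is enough.

\begin{proposition}[Approximation]\label{prop:approx}
There are constants $L_0,N_0,C_0$, depending only on $\alpha,d,r$, with the following property.
If $f$ is $\alpha$-H\"older with radius $r$, $L\ge L_0$ and $N\ge N_0$, then some $f_0\in\F(L,N,N+2L)$ satisfies $\|f_0-f\|_\infty\le C_0N^{-\alpha/d}$.
\end{proposition}

\subsection{The Theoretical Guarantee}

\begin{theorem}[Theorem 2 of \cite{lau}]\label{thm:main}
Let $n,n^-,n'\ge3$, $d\in\mathbb N$ and $\alpha,r>0$.
Suppose that \eqref{eq:noise} holds and that $f_P$ is $\alpha$-H\"older with radius $r$.
For $0<\delta<1$, with probability at least $1-\delta$,
\[
R(\sign\ferm)-R(f_c)\le C\log\frac e\delta\,\left(\frac{(\log\nm)^4}{\nm}\right)^{\frac{\alpha(q+1)}{d+\alpha(q+2)}},
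\]
where $C$ depends only on $\alpha,d,r,q,c_0$.
\end{theorem}

\paragraph{Proof Sketch of Theorem~\ref{thm:main}}
Proposition~\ref{prop:approx} gives a network $f_0$ within $C_0\tau$ of $f_P$, so $g_0=\sigma_\tau\circ f_0$ equals $f_c$ outside the band with $t=(C_0+1)\tau$.
Proposition~\ref{prop:net} gives $\log M=O(N\log^3N)$ for $\eta=\tau^{q+1}$.
At $g=\ferm$, the first term on the right of \eqref{eq:oracle} is at most $0$, and the others are of order at most $\tau^{q+1}$.
Appendix~\ref{app:main} gives the details.

\section{Discussion}

\paragraph{Extensions}
Both sides of \eqref{eq:oracle} are affine in $g$, so the inequality passes to the convex hull of $\mathcal G$.
As $\Ht=-\Ht$, Theorem~\ref{thm:main} therefore also holds for minimizers over all combinations $\sum_jc_jg_j$ with $g_j\in\Ht$ and $\sum_j|c_j|\le1$.
An optimization error in $\he$ adds at most twice that error to the bound.
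Finally, the constant-depth class $\F(L_0,N,2N)$ has $\log M=O(N\log N)$.
For this class the same proof works with $\log\nm$ in place of $(\log\nm)^4$, both in the choice of $N$ and in the rate.

\paragraph{Limitations}
As in \cite{lau}, the architecture depends on $\alpha$ and $q$, and nothing is said about how to find a minimizer.
We prove the upper bound that constitutes their theorem, and we do not revisit the minimax lower bounds with which they compare it.

\section{Conclusion}

The excess risk rate for semi-supervised AD with synthetic anomalies follows from one exponential moment, a rounding argument and a constant-depth approximation.
The three samples need no separate treatment, because the exponent in the moment bound is linear in the laws of the observations, and these laws average to $P$.

\appendix
\section*{Appendix}

\section{Proofs of Propositions}\label{app:props}

\subsection{Proof of Proposition~\ref{prop:oracle}}

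\begin{proof}
Fix $g\in\mathcal G$, and put $u=g_0-g$ and $\lambda=t/4$.
Then $|u|\le2$, and at every point of $\X$,
\begin{equation}\label{eq:point}
f_Pu-\lambda u^2\ \ge\ \tfrac12|f_P|\,|f_c-g|-4t\,\mathbf 1_B .
\end{equation}
Indeed, outside $B$ we have $u=f_c-g$, so $f_Pu=|f_P||u|$, while $\lambda u^2\le\frac t2|u|\le\frac12|f_P||u|$.
On $B$, the left side is at least $-3t$ and the right side is at most $-3t$.

The hinge loss is linear on $[-1,1]$, so $\he(g)-\he(g_0)=\sum_i\omega_iY_iu(X_i)$.
Put $\lambda_i=\lambda\nm\omega_i$, which is at most $\lambda$.
We use independence, the bound $e^{-z}\le1-z+z^2$ for $|z|\le1$, then $1-z\le e^{-z}$ and \eqref{eq:weights}:
\begin{align*}
\E\, e^{-\lambda\nm(\he(g)-\he(g_0))}
=\prod_i\E_{P_i}e^{-\lambda_iYu}
&\le\prod_i\big(1-\lambda_i\E_{P_i}[Yu-\lambda u^2]\big)\\
&\le\exp\big(-\lambda\nm\E_P[f_Pu-\lambda u^2]\big).
\end{align*}
By Markov's inequality and \eqref{eq:point}, with probability at least $1-\delta/M$,
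\[
\he(g)-\he(g_0)\ \ge\ \tfrac12\Ex(g)-4tP_X(B)-\frac{\log(M/\delta)}{\lambda\nm}.
\]
A union bound gives \eqref{eq:oracle}, without the term $3\eta$, for all $g$ in the net.
Moving $g$ by $\eta$ in the supremum norm changes each of $\Ex(g)$ and $\he(g)$ by at most $\eta$, which gives \eqref{eq:oracle} on all of $\mathcal G$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:net}}

\begin{proof}
Pad every hidden layer to width $w$ with zero units.
A network then has $p\le(L+1)(w+1)^2$ parameters, of which at most $v+w$ are nonzero.
Round each parameter toward zero to a multiple of $\gamma=\tau\eta/\big((L+1)(w+1)^{L+1}\big)$.
The rounded network is still in $\F(L,w,v)$.

Count the input as layer $0$ and the output as layer $L+1$.
By induction, the values in layer $i$ of either network are at most $(w+1)^i$ in absolute value.
The largest change $\Delta_i$ in layer $i$ thus satisfies $\Delta_i\le w\Delta_{i-1}+\gamma(w+1)^i$, whence $\Delta_i\le i\gamma(w+1)^i$.
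So $f$ changes by at most $\tau\eta$, and $\sigma_\tau\circ f$ by at most $\eta$.
A rounded network is specified by a list of $\lfloor v\rfloor+w$ pairs (position, value), so there are at most $(3p/\gamma)^{v+w}$ of them.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:approx}}

\begin{proof}
Let $J\ge2$ be an integer and $k=\lceil\alpha\rceil$.
Implied constants depend only on $\alpha,d,r$.
A \emph{circuit} is a sequence of gates.
Each gate computes an affine function of the inputs and earlier gates, with all coefficients (including the constant term) in $[-1,1]$, and may then apply $\sigma$.
The \emph{size} counts inputs, gates and nonzero coefficients.
Call a function \emph{cheap} if it has a circuit of depth $O(1)$ and size $O(J^d)$.

Sums and compositions of $O(1)$ cheap functions are cheap.
Multiplication by a positive integer of order $O(J)$ is cheap: make that many copies and add them.
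The maps $\max\{u,u'\}=u+\sigma(u'-u)$ and $\sigma_1(u)=\sigma(u+1)-\sigma(u-1)-1$ have circuits of size $O(1)$.

\medskip\noindent\textbf{Step 1: Products.}
On $[0,1]$, let $\psi(u)=u(1-u)$ and consider the cheap functions
\[
I(u)=\Big(1-\frac1J\Big)u-\frac2J\sum_{j=1}^{J-1}\sigma\Big(u-\frac jJ\Big),\qquad
\Lambda(u)=2J\bigg(\frac u2+\sum_{j=1}^{J-1}(-1)^j\sigma\Big(u-\frac jJ\Big)\bigg).
\]
Here $I$ interpolates $\psi$ linearly between the points $j/J$, and $\Lambda$ zigzags between $0$ and $1$.
If $u=(j+\theta)/J$ with $0\le j<J$ and $\theta\in[0,1]$, then $\psi(u)-I(u)=J^{-2}\theta(1-\theta)$ and $\Lambda(u)\in\{\theta,1-\theta\}$.
Hence
\[
\psi=I+J^{-2}\,\psi\circ\Lambda .
\]
Iterating $k$ times shows that the cheap function $\sum_{j=0}^{k-1}J^{-2j}I\circ\Lambda^{\circ j}$ is within $J^{-2k}$ of $\psi$.
Substitute it for $\psi$ in the identity
\[
uu'=4\psi\Big(\frac{2+u-u'}4\Big)-4\psi\Big(\frac{2+u+u'}4\Big),\qquad u,u'\in[-1,1],
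\]
and clip the result with $\sigma_1$.
This gives a cheap map $[-1,1]^2\to[-1,1]$ within $O(J^{-\alpha})$ of $uu'$.
When the map is chained, the errors at most add.
So a product of $O(1)$ numbers in $[-1,1]$ has a cheap approximation with error $O(J^{-\alpha})$.

\medskip\noindent\textbf{Step 2: An exact partition of unity.}
Let $\xi$ be uniform on $[0,1)$.
For $x\in\X$ and $z\in\{0,\dots,J\}^d$, let $\chi_z(x)$ be the probability that $\lfloor Jx_j+\xi\rfloor=z_j$ for all $j$.
Then $\chi_z\ge0$, $\sum_z\chi_z=1$, and $\chi_z(x)=0$ unless $\|x-z/J\|_\infty\le1/J$.
With $y=x-z/J$, the event says that $-Jy_j\le\xi<1-Jy_j$ for all $j$, so
\[
\chi_z(x)=J\,\sigma\Big(\frac1J-\max_j\sigma(y_j)-\max_j\sigma(-y_j)\Big).
\]
Thus $\chi_z/J$ has a circuit of size $O(1)$.
If all $|c_z|\le1$, the function $\sum_zc_z\chi_z$ takes values in $[-1,1]$ and is cheap, because the factor $J$ can be applied once, after summing.

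\medskip\noindent\textbf{Step 3: Taylor expansion.}
Let $T_z$ be the Taylor polynomial of $f$ of degree $k-1$ at $z/J$, so that $|f(x)-T_z(x)|=O(\|x-z/J\|_\infty^\alpha)$.
Expand it in monomials as $T_z(x)=C_1\sum_{|\beta|<k}c_{z,\beta}x^\beta$, where $C_1=O(1)$ is an integer large enough that all $|c_{z,\beta}|\le1$.
Uniformly on $\X$,
\[
f(x)+O(J^{-\alpha})=\sum_z\chi_z(x)T_z(x)=C_1\sum_{|\beta|<k}x^\beta\Big(\sum_zc_{z,\beta}\chi_z(x)\Big).
\]
The sum over $\beta$ has $O(1)$ terms.
By Step 2, each is a product of at most $k$ cheap functions with values in $[-1,1]$.
Step 1 now gives a cheap $f_0$ with $\|f_0-f\|_\infty=O(J^{-\alpha})$.

\medskip\noindent\textbf{Step 4: Arranging the gates in layers.}
Let the circuit for $f_0$ have depth at most $L_0=O(1)$ and size $S=O(J^d)$.
For $i\le L_0$, let hidden layer $i$ hold the pair $\sigma(u),\sigma(-u)$ for the value $u$ of each input and of each gate of depth at most $i$.
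Since $u=\sigma(u)-\sigma(-u)$, each new pair is computed from the preceding layer with parameters in $[-1,1]$, at most four per coefficient.
(For a gate that applies $\sigma$, the second unit is zero.)
Old pairs are copied with two unit weights each.
The width is at most $2S$, and at most $(4+2L_0)S$ parameters are nonzero.
Copy the output pair up to layer $L$, using at most $2L$ more weights, and read it with outer weights $1$ and $-1$.

Finally, take $J=\lfloor cN^{1/d}\rfloor$, with $c>0$ so small that $(4+2L_0)S\le N$.
For $N\ge N_0=(2/c)^d$ we have $J\ge2$ and $J^{-\alpha}=O(N^{-\alpha/d})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Implied constants depend only on $\alpha,d,r,q,c_0$.
By the choice of $N$,
\[
\tau^{q+1}\le\big((\log\nm)^4/\nm\big)^{\frac{\alpha(q+1)}{d+\alpha(q+2)}},
\]
so it suffices to bound the excess risk by $O(\tau^{q+1}\log(e/\delta))$.
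The excess risk is at most $1$, so we may assume that $N$ exceeds any given constant.
Put $t=(C_0+1)\tau$.
Since $L^*\asymp\log N$, $w^*\asymp N$ and $v^*\asymp N\log N$, we may thus assume
\[
N\ge\max\{N_0,2\},\qquad t\le1,\qquad L^*\ge L_0,\qquad v^*\ge N+2L^*.
\]

As $w^*\ge N$, Proposition~\ref{prop:approx} gives $f_0\in\F(L^*,w^*,v^*)$ with $\|f_0-f_P\|_\infty\le C_0\tau$.
Where $|f_P|>t$, the function $f_0$ has the sign of $f_P$ and $|f_0|>\tau$.
So $g_0=\sigma_\tau\circ f_0\in\Ht$ equals $f_c$ there.
Proposition~\ref{prop:net} with $\eta=\tau^{q+1}$ gives $\log M=O(N\log^3N)$.
Since $\he(\ferm)\le\he(g_0)$, Proposition~\ref{prop:oracle}, \eqref{eq:noise} and \eqref{eq:calib} show that with probability at least $1-\delta$,
\[
R(\sign\ferm)-R(f_c)\le 8c_0t^{q+1}+\frac{8\log(M/\delta)}{\nm t}+3\tau^{q+1}.
\]
Because $N\ge2$, the ceiling in its definition at most doubles its argument.
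Hence $N\tau^{-(q+2)}=N^{(d+\alpha(q+2))/d}=O(\nm/(\log\nm)^4)$.
Together with $N\le\nm$, this gives
\begin{equation}\label{eq:balance}
\frac1{\nm t}=O\Big(\frac{\tau^{q+1}}{N\log^4N}\Big).
\end{equation}
All three terms are therefore $O(\tau^{q+1}\log(e/\delta))$.
\end{proof}

\section{Remarks about the Hypothesis Space}\label{app:readings}

This appendix treats the two literal readings in Remark~\ref{rem:reading}.
It is not used in the proof of Theorem~\ref{thm:main}.
We take $N$ large and keep $t,\eta,g_0$ as in Appendix~\ref{app:main}.

\subsection{The Linear Span}

The class $\Ht$ contains the constant $1$ and the functions $\sigma(x_1-b)=\sigma_\tau(\tau\sigma(x_1-b))$ for $b\in[0,1]$.
Its linear span thus contains every continuous piecewise linear function of $x_1$.
Almost surely the training points have distinct first coordinates.
So any $g\in\Ht$ can be made to satisfy $g(X_i)=Y_i$ for all $i$ by adding spikes in $x_1$, supported on a set of arbitrarily small $P_X$-measure.
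The result has $\he=0$ and is a minimizer over the span.

Starting from $g=\ferm$, we see that \emph{some} minimizer over the span obeys the bound of Theorem~\ref{thm:main}.
Not all of them do.
Take $Q=V=\mu$ and $s=3/4$, so that $f_P\equiv1/2$ and \eqref{eq:noise} holds with $c_0=2^q$.
Starting from $g\equiv-1$ gives a minimizer with excess risk at least $1/4$, however large the samples are.

\subsection{Unbounded Outer Weights}

Theorem~\ref{thm:main} holds for any minimizer even if $a$ is unrestricted.
The class then has no finite net at small scales in the supremum norm, so for this extension we use two published facts.
\begin{itemize}
\item ReLU networks with a fixed connection graph, $W\ge2$ real parameters and $L$ layers form a class of pseudodimension $O(WL\log W)$ \cite{bhlm}.
\item A class of measurable $[-1,1]$-valued functions of pseudodimension $D$ has an $\eta$-net in $L^1(\pi)$ of size at most $e(D+1)(4e/\eta)^D$, for every probability measure $\pi$ and $\eta\in(0,1]$ \cite[Corollary 3]{haussler}.
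\end{itemize}
There are $\exp(O(N\log^2N))$ choices for the positions of the nonzero parameters.
Each gives a class of pseudodimension $O(N\log^3N)$, and composing with the monotone map $\sigma_\tau$ does not increase it.
So for every $\pi$ the enlarged hypothesis space has an $\eta$-net in $L^1(\pi)$ of size at most $M$, where $\log M=O(N\log^4N)$.

We now symmetrize in the standard way.
Let $Z_i=(X_i,Y_i)$ and $\hP=\sum_i\omega_i\delta_{Z_i}$, and let $\hP'$ be formed from an independent copy $(Z_i')$.
Put $\kappa=t/8$, $\nu=\kappa\nm/2$, $\ell_g(x,y)=y(g_0(x)-g(x))$ and $\zeta_g=\ell_g-\kappa\ell_g^2$, so that $\zeta_g^2\le2\ell_g^2$.
Define
\[
G=\sup_g\big\{P(\ell_g-2\kappa\ell_g^2)-\hP\ell_g\big\}.
\]
This is measurable, since rational parameters give the same supremum.
Replace $P=\E\hP'$ by $\hP'$ using Jensen's inequality, and swap $Z_i$ with $Z_i'$ according to independent uniform signs $\xi_i$.
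This yields
\[
\E e^{\nu G}\le\E\sup_ge^{\nu A_g},\qquad
A_g=\sum_i\omega_i\xi_i\big(\zeta_g(Z_i')-\zeta_g(Z_i)\big)-\kappa(\hP+\hP')\ell_g^2 .
\]
Condition on both samples.
From $\cosh z\le e^{z^2/2}$ and \eqref{eq:weights}, each fixed $g$ satisfies
\[
\E_\xi e^{\nu A_g}\le\exp\big((2\nu^2/\nm-\nu\kappa)(\hP+\hP')\ell_g^2\big)=1 .
\]
Moving $g$ by $\eta$ in $L^1((\hP+\hP')/2)$ changes $A_g$ by at most $4\eta$, so $\E e^{\nu G}\le Me^{4\nu\eta}$.
By Markov's inequality and \eqref{eq:point}, with probability at least $1-\delta$, every $g$ satisfies
\[
\Ex(g)\le2\big(\he(g)-\he(g_0)\big)+8tP_X(B)+\frac{32\log(M/\delta)}{\nm t}+8\eta .
\]
Since \eqref{eq:balance} absorbs $\log M=O(N\log^4N)$, the argument ends as in Appendix~\ref{app:main}.

\end{document}
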